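# Quantitative information flow with views, without counting the states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper observes $n$ independent runs of a system and tries to guess a view of its secret. Boreale, Pampaloni and Paolini bound the error probability by a threshold plus an exponentially small term, whose coefficient grows with the number of distinguishable states. We show that this number can be replaced by the pseudo-dimension $d$ of the channel matrix, at no cost in the rate. For countably many states, arbitrary observables and $n>2d+2$, Chernoff separation $\rho$ gives an excess error of at most $(6n(1+\rho)/d)^{12d}e^{-(n-2d-2)\rho}$. In the worst case, $2d-2$ lost observations and a polynomial of degree $2d-2$ are unavoidable. More generally, we bound the error from above and from below by one quantity, defined from the prior and the one-run divergences. The bounds agree on the exponential scale whenever $d=o(n)$, even if the system, the prior and the view all change with $n$. The same holds for a fixed number of tries and, for views with boundedly many values, for the distance of the error from its limit.

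**Keywords:** quantitative information flow, statistical attacks, Chernoff information, pseudo-dimension.

## 1 Introduction

Many attacks on confidentiality work by accumulation. One execution time or one intercepted message says little about a secret, but a long series of them may say a great deal. To assess a system, one needs to know how the attacker's error probability falls as the series grows, and to know this for each sensitive property of the secret.

Boreale, Pampaloni and Paolini [4] study this question for *information hiding systems* (IHS), which are noisy channels from secret states to observables. A property of the state, possibly randomised, is called a *view*. Their main theorem selects a set $I$ of states with priors $\pi_i$ and pairwise Chernoff information at least $\rho$. In natural logarithms, it bounds the probability of misidentifying the state by

$$P_e(n)\le 1-\sum_{i\in I}\pi_i+\frac{|I|^2}{2}\,\pi_{\max}\,e^{-n\rho}. \tag{1}$$

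Their bounds for views are derived from (1). Park and Lee [17] have since found the exact rate of convergence for every fixed finite decision problem, and hence for every view of a fixed finite system.

These results say little when the state space is large relative to $n$, as is usual in security. For a uniform prior on $K$ distinguishable states, (1) with $|I|=K$ is vacuous until $n\rho$ is about $\log K$. The reduction in [17] loses a factor $K2^K$. The method of types avoids counting states, but counts observables instead.

A small example shows what goes wrong. Let the secret `s` range over $\{0,\dots,L\}$, and let the view be whether `s` is $0$.

```
P(s):  if (s == 0 or fair_coin()) output uniform(1..L) else output s
```

As $L$ grows, the Chernoff information between state $0$ and any other state tends to $\log 2$. Yet for $L\ge 2^n$, maximum likelihood never selects state $0$, because the state named by the first output is always more likely. An attacker who looks for a repeated output errs with probability at most $(n+1)2^{-n}+\binom n2/L$. This attacker succeeds by refusing to be convinced by a single observation.

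In this paper we show that discounting a few observations works in general. How many must be discounted depends on the pseudo-dimension $d$ of the channel matrix. This is at most $\log_2K$ and at most the number of observables, and it can be finite when both are infinite. We prove the following.

- The coefficient in (1) can be replaced by a polynomial in $n$ and $\rho$ of degree $O(d)$, at the price of $2d+2$ observations. This holds for every view, and different states may be given different rates (Theorem 1, Corollary 1).
- Optimising these rates determines the error probability, up to factors that do not depend on the numbers of states and observables (Theorem 2). The exact rate of [17] follows, and extends to countable systems of finite dimension (Corollary 2).
- The number $2d+2$ is optimal to within $4$, and the degree $O(d)$ is optimal to within a constant factor (Theorem 3).

Our numerical constants are large. For a small fixed system, the coefficient in (1) is better than ours.

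Section 2 fixes notation and Section 3 describes the model. Section 4 contains the results. Sections 5 and 6 apply them to mix-nets and sparse datasets, and Section 7 discusses related work. The two main proofs are in the Appendix.

## 2 Notations and preliminary notions

Logarithms are natural, and "countable" includes finite. Observables range over a measurable space $\mathcal O$ with a σ-finite reference measure, and distributions are identified with finite-valued densities. For finite $\mathcal O$, integrals are sums. We write $p^n$ for the $n$-fold product of $p$, and $D(t\|p)=\int t\log(t/p)$ for the Kullback–Leibler divergence.

Let $(p_a)_{a\in T}$ be a finite family of distributions, and let $\sigma$ be the set on which all of them are positive. For a probability vector $\lambda$ on $T$, put

$$Z(\lambda)=\int_\sigma\prod_{a\in T}p_a^{\lambda_a},\qquad C(T)=\inf_t\max_{a\in T}D(t\|p_a).$$

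By Hölder's inequality, $Z$ is log-convex and at most $1$. One has $C(T)=-\log\min_\lambda Z(\lambda)$, by Gibbs' inequality in one direction and Lemma 1 of the Appendix in the other. Thus $C(T)$ is the multivariate Chernoff information [15]. For a pair it is the usual Chernoff information $C(p,q)$.

## 3 Formal set up

### 3.1 Basic definitions

An IHS consists of a countable set $\mathcal S$ of states, a prior $p(\cdot)$ on $\mathcal S$, and a distribution $p_s$ on $\mathcal O$ for each state, called its *row*. In [4], both $\mathcal S$ and $\mathcal O$ are finite. States with the same distribution are indistinguishable, and we give them the same density. We write $C_1,C_2,\dots$ for the indistinguishability classes, $K$ for their number, and $p_i$ for the row of $C_i$.

A *view* is a countable set $\mathcal W$ with a stochastic matrix $q(w|s)$. The secret $S$ is drawn from the prior. Given $S=s$, the variables $W\sim q(\cdot|s)$ and $O_1,\dots,O_n\sim p_s$ are independent. The least probability of error in guessing $W$ from $O^n$ is $P_e^W(n)$, written $P_e(n)$ when $W=S$. Put

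$$F_i(w)=\Pr(S\in C_i,\,W=w),\qquad F_i^*=\max_wF_i(w).$$

**Definition 1 (dimension).** Pairs $(o_1,\theta_1),\dots,(o_j,\theta_j)\in\mathcal O\times\mathbb R$ are *shattered* if the pattern $(\mathbf 1[p_s(o_i)>\theta_i])_{i\le j}$ takes all $2^j$ values as $s$ varies. The *dimension* of the IHS is the supremum of such $j$.

This is the pseudo-dimension of the set of rows [1, Ch. 11]. We use Sauer's lemma [18] in the following form: if the dimension is at most $d$, with $d\ge1$, then any $L\ge d$ pairs admit at most $(eL/d)^d$ patterns.

**Example 1.**

(a) The dimension is at most $\log_2K$. It is at most $|\mathcal O|$, since shattered pairs have distinct observables.

(b) It is at most $j$ if the rows, or their logarithms, lie in a vector space of dimension $j$ [1, Ch. 11]. Thus any timing channel with Gaussian rows has dimension at most $3$, whatever the key length and however the mean and variance depend on the key.

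(c) It is at most $c+1$ if the supports of any two distinct rows share at most $c$ observables. Indeed, shattered thresholds are nonnegative, so the rows realising $1\cdots11$ and $1\cdots10$ share $j-1$ observables.

### 3.2 What the attacker targets

The next definition lets us treat several goals at once.

**Definition 2 (targets).** A *target* consists of a nonempty countable set $\mathcal G$ of guesses and a countable set of *demands*. A demand $a$ has a row $p_a$ of the IHS, a nonempty set $A_a\subseteq\mathcal G$ of acceptable guesses, and a weight $r_a>0$, with $\sum_ar_a\le1$. For a measurable guessing function $g:\mathcal O^n\to\mathcal G$, let

$$\mathrm{err}_a(g)=p_a^n(g\notin A_a),\qquad R(n)=\inf_g\sum_ar_a\,\mathrm{err}_a(g).$$

A *conflict* is a set $T$ of demands with $\bigcap_{a\in T}A_a=\emptyset$. The target has *order* $h\ge2$ if every conflict contains a conflict with at most $h$ members.

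Three targets are of particular interest.

*Guessing a view.* For each pair $(s,w)$ of positive probability, take a demand with row $p_s$, acceptable set $\{w\}$ and weight $p(s)q(w|s)$. Then $R(n)=P_e^W(n)$, and the order is $2$.

*Guessing in $k$ tries.* Keep the same rows and weights. A guess is a set of at most $k$ values, and is acceptable for $(s,w)$ if it contains $w$. The order is $k+1$.

*Distance from the limit.* Let $2\le|\mathcal W|<\infty$. For each class $C_i$, list the distinct values of $F_i$ as $v_1>\dots>v_l$. For each $j<l$, take a demand with row $p_i$, acceptable set $\{w:F_i(w)\ge v_j\}$ and weight $v_j-v_{j+1}$. The demands of $C_i$ violated by a guess $w$ have total weight $F_i^*-F_i(w)$. Hence

$$R(n)=P_e^W(n)-\Big(1-\sum_iF_i^*\Big). \tag{2}$$

The order is $|\mathcal W|$, since one demand suffices to exclude each value. Ties among the $F_i(w)$ are allowed. After rescaling, the same slicing turns the regret of any finite decision problem into a target.

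## 4 Error probability

The bound (1) gives rate $\rho$ to some states and abandons the rest. We let every demand have its own rate.

**Definition 3 (admissible radii).** Numbers $x_a\in[0,\infty)$, one for each demand, are *admissible* if there is no conflict $T$ and distribution $t$ with $D(t\|p_a)<x_a$ for all $a\in T$. Put

$$U(n)=\inf_{x\text{ admissible}}\ \sum_ar_ae^{-nx_a},\qquad E(n)=-\frac1n\log U(n).$$

Admissibility does not depend on $n$, and it is preserved when radii are decreased. When the target is to guess a view, it says that divergence balls belonging to different values of the view are disjoint.

The first theorem says that all admissible rates can be achieved together. The attacker tests each demand, after setting aside the observations that speak most strongly against it. He then picks a guess acceptable to all the demands that survive.

**Theorem 1.** *Consider an IHS of dimension at most $d$, where $d\ge1$, and a target of order $h$. Let $m=(h-1)d+1$, let $n>hm$ and $X\ge0$, and put*

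$$\kappa(n,X)=\Big(\frac{3hn(1+X)}{d}\Big)^{3h^2d}.$$

*For all admissible radii bounded by $X$, there is a guessing function $g$ such that*

$$\mathrm{err}_a(g)\le\kappa(n,X)\,e^{-(n-hm)x_a}\qquad\text{for every demand }a.$$

The second theorem says that no attacker does much better than the best choice of radii. Both theorems are proved in the Appendix.

**Theorem 2.** *For every IHS, every target of order $h$ and every $n\ge1$,*

$$R(n)\ge(4hn)^{-20h}\,U(n+2h+4). \tag{3}$$

*Under the hypotheses of Theorem 1, if $E=E(n)$ is finite, then*

$$(4hn)^{-20h}\,e^{-(n+2h+4)E}\ \le\ R(n)\ \le\ 2\kappa(n,E)\,e^{-(n-hm)E}, \tag{4}$$

*and if $E(n)=\infty$, then $R(n)=0$.*

Suppose now that the system and the target vary arbitrarily with $n$, with $h$ fixed and $d=o(n)$. Then $\frac1n\log\kappa(n,E)=o(1)(1+E)$, so (4) gives

$$-\frac1n\log R(n)=(1+o(1))\,E(n)+o(1). \tag{5}$$

For comparison, a union bound over the classes has subexponential cost when $\log K=o(n)$, and one over the types when $|\mathcal O|=o(n)$. Each condition implies $d=o(n)$, by Example 1(a).

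**Example 2.** Unequal radii are needed in (5). Take two states, each of which outputs a blank with probability $e^{-\rho}$ and its own name otherwise. Give the second state prior $e^{-n\rho}\le\frac12$. Radii are admissible exactly when $\min(x_1,x_2)\le\rho$, so $U(n)=e^{-2n\rho}=P_e(n)$. The right side of (1) is at least $e^{-n\rho}$ for every $I$, and so captures only half of the exponent.

Radii with two values give the counterpart of Theorems 1–3 of [4].

**Corollary 1.** *Let $W$ be a view of an IHS of dimension at most $d$, where $d\ge1$. Let $I$ be a set of classes, and for $i\in I$ choose $w_i$ with $F_i(w_i)=F_i^*$. Let $0\le\rho<\infty$, and suppose that $C(p_i,p_j)\ge\rho$ whenever $i,j\in I$ and $w_i\ne w_j$. Then, for $n>2d+2$,*

$$P_e^W(n)\le1-\sum_{i\in I}F_i^*+\Big(\frac{6n(1+\rho)}{d}\Big)^{12d}e^{-(n-2d-2)\rho}. \tag{6}$$

*Proof.* Give radius $\rho$ to the demands $(s,w_i)$ with $s\in C_i$ and $i\in I$. Give radius $0$ to the others, whose total weight is $1-\sum_{i\in I}F_i^*$. These radii are admissible. Apply Theorem 1 with $h=2$, bounding the error of each demand of radius $0$ by $1$. ∎

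Unlike [4], this requires no separation between classes that lead to the same guess. Taking larger and larger finite sets $I$, and using (2), shows that $P_e^W(n)\to1-\sum_iF_i^*$ for finite $\mathcal W$. The exact rate is given next. For finite systems it is due to Park and Lee [17].

**Corollary 2.** *For a fixed IHS of finite dimension and a fixed target of order $h$,*

$$\lim_{n\to\infty}-\frac1n\log R(n)=\inf\{C(T):T\text{ a conflict},\ |T|\le h\}.$$

*Proof.* Any finite constant radius not exceeding the infimum is admissible, so Theorem 1 gives one inequality. Conversely, let $T$ be a finite conflict. Admissible radii must have $x_a\le C(T)$ for some $a\in T$. Hence $U(n)\ge(\min_{a\in T}r_a)\,e^{-nC(T)}$, and (3) gives the other inequality. ∎

In particular, the distance (2) decays at the infimum of the Chernoff informations of finite sets of classes with no common best guess. No compactness or common support is assumed.

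Both corrections in (6) are necessary, already for finite systems and two-valued views.

**Theorem 3.** *Let $d\ge2$, $n\ge2d-2$ and $\rho\ge1$. There is a finite IHS of dimension at most $d$, with uniform prior, and a partition $W$ of its states into two blocks, such that states in different blocks have Chernoff information at least $\rho$ and*

$$P_e^W(n)\ge\frac12\Big(\frac n{9d}\Big)^{2d-2}e^{-(n-2d+2)\rho}.$$

*Proof.* Put $f=d-1$. Take $L$ large and $\epsilon=e^{-\rho}-\sqrt{f/L}>0$. Let $\mathcal O$ be the disjoint union of $\{0\}$ and two sets $B_1,B_2$ of size $L$. The states are the pairs $(w,A)$ with $w\in\{1,2\}$, $A\subseteq B_w$ and $|A|=f$. The view is $w$. Writing $u_A$ for the uniform distribution on $A$, set

$$p_{(w,A)}=\epsilon\,u_{\{0\}}+\frac{1-\epsilon}{2}\big(u_A+u_{B_{3-w}}\big).$$

For states in different blocks, $Z(\frac12,\frac12)=\epsilon+(1-\epsilon)\sqrt{f/L}\le e^{-\rho}$. This gives the separation.

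Next we bound the dimension. The observable $0$ cannot occur in a shattered set, since all rows agree on it. Suppose a shattered set uses $j_w$ observables of $B_w$. The pattern of $(w,A)$ depends only on which of these lie in $A$. So, with $\Phi(j)=\sum_{i\le f}\binom ji\le 2^j$,

$$2^{j_1+j_2}\le\Phi(j_1)+\Phi(j_2).$$

If $j_1,j_2\ge1$, this forces $j_1=j_2=1$. If $j_2=0$, it forces $j_1\le f+1$, and symmetrically. In all cases $j_1+j_2\le d$.

Finally, consider the sequences made of $f$ distinct elements of $B_1$, $f$ distinct elements of $B_2$ and $n-2f$ zeros. There are $\binom Lf^2n!/(n-2f)!$ of them. Given either value of $W$, each has probability

$$\binom Lf^{-1}(fL)^{-f}\Big(\frac{1-\epsilon}2\Big)^{2f}\epsilon^{n-2f}.$$

On these sequences any guess is wrong with probability $\frac12$. Using $\binom Lf\ge(L/f)^f$ and $n!/(n-2f)!\ge(n/e)^{2f}$, we get

$$P_e^W(n)\ge\frac12\Big(\frac{n(1-\epsilon)}{2ef}\Big)^{2f}\epsilon^{n-2f}.$$

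Now $2e/(1-\epsilon)\le2e/(1-e^{-1})<9$, and $\epsilon\to e^{-\rho}$ as $L\to\infty$. A large $L$ gives the claim. ∎

**Remark 1.** For these systems, (6) applies with all classes in $I$ and threshold $0$.

(a) Let $\rho\to\infty$. Then the number $2d+2$ in (6) cannot be lowered below $2d-2$, with any coefficient subexponential in $\rho$.

(b) Let $n\to\infty$. Then the coefficient must grow at least as fast as $n^{2d-2}$.

(c) Take $d=\lfloor\alpha n\rfloor$ with $0<\alpha\le1/9$. Then $E(n)\ge\rho$, while $-\frac1n\log P_e^W(n)\le(1-2\alpha)\rho+o(1)$. So (5) fails under any linear bound on the dimension.

## 5 First application: contact sets in threshold mix-nets

We vary the mix-net scenario of [4] by giving Alice a secret set $A$ of $f$ contacts among $N$ receivers. In each round, the mix collects one message from Alice to a uniformly chosen contact, and $b\ge1$ messages to uniformly chosen receivers. The eavesdropper sees the recipient of one random outgoing message. With $\beta=1/(b+1)$, the rows are

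$$p_A(o)=\frac{b\beta}{N}+\frac\beta f\,\mathbf 1[o\in A].$$

There are $\binom Nf$ classes and $N$ observables. Each column takes just two values, the larger one when $o\in A$, so the dimension is at most $f$.

Assume $N\ge3bf$. For $A\ne A'$, evaluating $Z$ at $(\frac12,\frac12)$ gives

$$C(p_A,p_{A'})\ge\Big(\sqrt{\tfrac{b\beta}N+\tfrac\beta f}-\sqrt{\tfrac{b\beta}N}\Big)^2\ge\frac\beta{3f}.$$

By Corollary 1, for every prior and every $n>2f+2$,

$$P_e(n)\le(12n/f)^{12f}\exp\Big(-\frac{n-2f-2}{3f(b+1)}\Big).$$

The bound does not involve $N$. However many receivers are added, a number of rounds depending only on $f$, $b$ and the desired error exposes Alice's contacts.

## 6 Second application: sparse datasets

In [4], a dataset is an IHS whose states are $N$ equally likely records. The similarity of records $s,s'$ is $\min\{p_s(\sigma),p_{s'}(\sigma)\}$, where $\sigma$ is their common support. The dataset is $(\epsilon,\delta)$-sparse if less than a fraction $\delta$ of the records have similarity at least $\epsilon$ to some other record. For such datasets, [4, Theorem 4] gives $P_e(n)\le\delta+O(N)\,\epsilon^n$.

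**Corollary 3.** *Let $0<\epsilon<1$. If an $(\epsilon,\delta)$-sparse dataset has dimension at most $d$, where $d\ge1$, then for $n>2d+2$,*

$$P_e(n)\le\delta+\Big(\frac{6n(1+\log(1/\epsilon))}d\Big)^{12d}\epsilon^{\,n-2d-2}.$$

*Proof.* Let $I$ consist of the records whose similarity to every other record is below $\epsilon$. They form singleton classes of total mass above $1-\delta$. A distribution $t$ with finite divergence from two of them is carried by their common support $\sigma$, so $D(t\|p_s)\ge-\log p_s(\sigma)$ for both. Their Chernoff information is therefore at least $\log(1/\epsilon)$. Apply Corollary 1. ∎

Thus, at fixed sparsity and dimension, the amount of background knowledge that suffices for re-identification stays bounded as records are added.

## 7 Conclusion

For systems of dimension $o(n)$, we have determined the error probability of every view on the exponential scale, with explicit bounds at finite $n$. The worst-case price of not counting the states lies between $2d-2$ and $2d+2$ observations, together with a polynomial factor of degree $\Theta(d)$.

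The closest works are [4] and [17], and our conflicts are the analogue of the incompatible sets of [17]. The least pairwise Chernoff information is the classical rate for finitely many hypotheses [10]. It also governs the convergence of many leakage measures [24, 21]. The multivariate quantity was shown to be the rate of hypothesis exclusion in [15]. Cheng and Liu [5] give one-shot pairwise bounds and almost exact asymptotics for finitely many hypotheses, including quantum ones. Describing achievable exponents by disjoint divergence balls goes back to Hoeffding [8] and Tuncel [22]. What we add is that this description holds at finite $n$, uniformly in the prior, with losses controlled by the dimension.

For infinite families, Li, Liu and Ying [11] obtain the pairwise Chernoff rate for compact parametric models under regularity conditions. Mosonyi, Szilágyi and Weiner [16] show that worst-case exponents can fall below pairwise ones for general countable families. The ρ-estimators of Baraud, Birgé and Sart [3, 2] handle classes of finite pseudo-dimension. Their guarantees are in Hellinger distance up to constant factors, and so do not yield the exact rate.

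Several ingredients of our proofs are borrowed. Clipped likelihood ratios are due to Huber [9], and bounded antisymmetric substitutes for the log-ratio are central in [3, 2]. Trimming is a standard device of robust estimation; see [14]. Lemma 2 combines the ghost sample of Vapnik and Chervonenkis [23], enlarged as by Devroye [6], with a normalisation in the style of Shtarkov [19]. Trading a few observations for a polynomial factor resembles sample compression [13]. Lemma 3 rests on a multivariate inequality in the spirit of Feige's [7], which we derive from a theorem of Stromquist and Woodall [20] that refines Lyapunov's convexity theorem [12].

We have not determined the best degree in (6), which lies between $2d-2$ and $12d$, nor the best dependence on $h$. We make no claim that our attacker, or the quantity $U(n)$, can be computed efficiently.

## A Appendix

### A.1 Two lemmas for the upper bound

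The first lemma is a standard duality, included for completeness.

**Lemma 1.** *Let $T$ be finite and $x\in[0,\infty)^T$. If no $t$ satisfies $D(t\|p_a)<x_a$ for all $a\in T$, then $Z(\lambda)\le e^{-\lambda\cdot x}$ for some probability vector $\lambda$.*

*Proof.* If $\sigma$ is null, then $Z=0$. Otherwise, let $\sigma_L$ be the part of $\sigma$ where all ratios $p_a/p_b$ are at most $L$. Let $Z_L(\lambda)$ be the integral defining $Z(\lambda)$, restricted to $\sigma_L$. For large $L$ and any $\lambda$, the distribution $t_L=\mathbf 1_{\sigma_L}\prod_ap_a^{\lambda_a}/Z_L(\lambda)$ has finite divergence from every $p_a$, and

$$\sum_a\lambda_aD(t_L\|p_a)=-\log Z_L(\lambda).$$

Let $V$ be the set of $y\in\mathbb R^T$ for which some $t$ has $D(t\|p_a)<y_a$ for all $a$. It is nonempty, open, convex and upward closed, and it does not contain $x$. A separating hyperplane therefore gives a probability vector $\lambda$ with $\lambda\cdot x\le\lambda\cdot y$ on $V$. Hence $\lambda\cdot x\le-\log Z_L(\lambda)$. Let $L\to\infty$. ∎

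**Lemma 2.** *Let $O_1,O_2,\dots$ be independent with distribution $p$. Let $\mathcal F$ be a countable class of positive functions with $\mathbb E\,\phi(O_1)\le1$ for all $\phi\in\mathcal F$. Let $N\ge l\ge1$, and suppose that $\mathcal F$ has at most $\Pi$ distinct restrictions to any $N$ points of $\{p>0\}$. Then, for $M>0$,*

$$\mathbb E\sup_{\phi\in\mathcal F}\prod_{i=1}^l\min\{\phi(O_i),M\}\le e^{l^2M/N}\,\Pi.$$

*Proof.* By monotone convergence we may assume that $\mathcal F$ is finite. Replace each $\phi$ by $\min\{\phi,M\}$, which preserves the hypotheses. Write $\mathrm{av}(\phi)=\frac1N\sum_{i\le N}\phi(O_i)$.

Let $\phi^*$ maximise the product, chosen as a function of $O^l$. Then $\mathbb E[\mathrm{av}(\phi^*)\mid O^l]\le1+lM/N$. By Jensen's inequality, $\mathbb E[\mathrm{av}(\phi^*)^{-l}\mid O^l]\ge e^{-l^2M/N}$. Therefore

$$e^{-l^2M/N}\,\mathbb E\prod_{i\le l}\phi^*(O_i)\le\mathbb E\max_\phi\frac{\prod_{i\le l}\phi(O_i)}{\mathrm{av}(\phi)^l}.$$

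By exchangeability, the right side is unchanged if $\{1,\dots,l\}$ is replaced by an independent, uniformly random $l$-subset of $\{1,\dots,N\}$. Condition on $O^N$, and bound the maximum by a sum over at most $\Pi$ restrictions. By Maclaurin's inequality, the mean product over $l$-subsets is at most $\mathrm{av}(\phi)^l$. So each term of the sum has conditional expectation at most $1$. ∎

### A.2 Proof of Theorem 1

Put

$$v=(h-1)d=m-1,\qquad n_0=n-hm\ge1,\qquad Q=\lceil hn(1+X)/d\rceil.$$

Since $n>2d$ and $h\ge2$, we have

$$Q\ge5,\quad Q>h,\quad Q\ge X,\quad \frac nd\le\frac Q2,\quad\frac{hX+3}Q\le\frac{2d}n,\quad 2Q\le\frac{3hn(1+X)}d. \tag{7}$$

**Step 1: the attacker.** For rows $p,p'$, let $\ell_{p,p'}(o)$ be $\log(p'(o)/p(o))$ clipped to $[-2Q^2,2Q^2]$. Here $0/0=1$, and $c/0=\infty$ for $c>0$. Then $\ell_{p,p'}=-\ell_{p',p}$ everywhere. Let $\bar\ell_{p,p'}$ be $\ell_{p,p'}$ rounded up to a multiple of $1/Q$.

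A *bet against* $p$ is a function

$$\phi=\exp\Big(u+\sum_{j=1}^{h-1}\alpha_j\,\bar\ell_{p,p^{(j)}}\Big)\qquad\text{with}\qquad\int p\,\phi\le1,$$

where the $p^{(j)}$ are rows, and $u\in[-Q,Q]$ and $\alpha_j\in[0,1]$ are multiples of $1/Q$.

A sequence $o^n$ *refutes* the demand $a$ if there are a bet $\phi$ against $p_a$ and disjoint index sets $J,J'$, of sizes $n_0$ and $m$, such that

$$\min_{i\in J'}\phi(o_i)\ge\max_{i\in J}\phi(o_i)\qquad\text{and}\qquad\sum_{i\in J}\log\phi(o_i)\ge n_0\Big(x_a-\frac{2d}n\Big). \tag{8}$$

Fix an enumeration of $\mathcal G$. The attacker outputs the first guess acceptable to all unrefuted demands. Step 2 shows that such a guess exists. The rule is measurable, because bets and demands are countable. It violates a demand only when that demand is refuted, and Steps 3 and 4 bound the probability of this.

**Step 2: every conflict contains a refuted demand.** It suffices to consider a conflict $T$ with $|T|\le h$. Take $\lambda$ from Lemma 1, and put $\theta=h/Q$.

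The integers $\lfloor(Q-h)\lambda_a\rfloor+1$ sum to at most $Q$. Increase one of them so that the sum is $Q$, and divide by $Q$. This gives a probability vector $\lambda'$ whose entries are positive multiples of $1/Q$, with $\lambda'=(1-\theta)\lambda+\theta\nu$ for some probability vector $\nu$. Put $\mu=(1-\theta)\,\lambda\cdot x\in[0,X]$. Since $Z$ is log-convex and $Z(\nu)\le1$,

$$Z(\lambda')\le e^{-\mu},\qquad\lambda'\cdot x\le\mu+hX/Q. \tag{9}$$

For $a\in T$, let $\psi_a=\sum_{b\in T}\lambda'_b\,\ell_{p_a,p_b}$. Antisymmetry gives $\sum_a\lambda'_a\psi_a=0$ everywhere. At a point $o$ with $p_a(o)>0$, there are two cases.

- Suppose $p_b(o)\ge e^{-2Q^2}p_a(o)$ for all $b\in T$. Then $o\in\sigma$, and clipping increases no log-ratio. So $p_ae^{\psi_a}\le\prod_bp_b^{\lambda'_b}$ at $o$.
- Otherwise, one term of $\psi_a(o)$ is at most $-2Q$, since $\lambda'_b\ge1/Q$. The other terms sum to at most the nonnegative number $\log(\max_{b\in T}p_b(o)/p_a(o))$. So $p_ae^{\psi_a}\le e^{-2Q}\max_{b\in T}p_b$ at $o$.

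Integrating, and using $\mu\le Q$ and $hQ\le Q^2\le e^Q$, we obtain

$$\int p_ae^{\psi_a}\le e^{-\mu}+he^{-2Q}\le e^{-\mu}(1+1/Q).$$

Let $u=(\lfloor Q\mu\rfloor-2)/Q$, so that $\mu-3/Q\le u\le\mu-2/Q$ and $|u|\le Q$. Define

$$\phi_a=\exp\Big(u+\sum_{b\in T\setminus\{a\}}\lambda'_b\,\bar\ell_{p_a,p_b}\Big).$$

Then $u+\psi_a\le\log\phi_a\le u+\psi_a+1/Q$. The upper estimate gives $\int p_a\phi_a\le1$. So $\phi_a$ is a bet against $p_a$, after padding with zero coefficients if $|T|<h$. The lower estimate, with (9) and (7), gives

$$\sum_{a\in T}\lambda'_a\Big(\log\phi_a(o)-x_a+\frac{2d}n\Big)\ge u-\lambda'\cdot x+\frac{2d}n\ge0\qquad\text{for every }o. \tag{10}$$

Given $o^n$, let $J'_a$ index the $m$ largest values of $\phi_a(o_i)$, breaking ties arbitrarily. Choose $J$ of size $n_0$ disjoint from all the $J'_a$. Summing (10) over $o_i$ with $i\in J$ shows that some $a\in T$ satisfies the second condition of (8). The first holds with $J'=J'_a$. So $a$ is refuted.

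**Step 3: counting bets.** Fix a row $p$ and $N\ge d$ points at which it is positive. At such a point $o$, the value $\bar\ell_{p,p'}(o)$ is determined by the $4Q^3$ comparisons

$$p'(o)>e^{j/Q}p(o),\qquad j\in\mathbb Z,\quad-2Q^3\le j<2Q^3.$$

By Sauer's lemma, the functions $\bar\ell_{p,p'}$ have at most $(4eQ^3N/d)^d$ restrictions to these points as $p'$ varies. The bets against $p$ therefore have at most

$$(2Q^2+1)(Q+1)^{h-1}(4eQ^3N/d)^v$$

restrictions. For $N=2^jnQ$, (7) shows that this is at most $2^{jv}\Pi_0$, where

$$\Pi_0=3Q^2(2Q)^{h-1}(2eQ^5)^v.$$

**Step 4: refutation is rare.** Fix a demand $a$, and let the observations be drawn from $p_a$. Put $y=n_0(x_a-2d/n)\ge n_0x_a-2d$. If $y\le0$, the claimed bound is at least $1$, because $\kappa(n,X)\ge e^{2d}$. So assume $y>0$.

If (8) holds, then $\max_{i\in J}\phi(o_i)$ exceeds $1$, and so lies in $[2^{j-1},2^j)$ for some $j\ge1$. For this $j$,

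$$\prod_{i\in J\cup J'}\min\{\phi(o_i),2^j\}\ge2^{(j-1)m}e^y.$$

Fix $j$ and the set $J\cup J'$. Apply Markov's inequality and Lemma 2, with $l=n_0+m$, $M=2^j$ and $N=2^jnQ$. Since $l^2M/N\le n/Q\le d$, the probability that some bet satisfies the last display is at most

$$e^{d-y}\,2^{-(j-1)m}\,2^{jv}\,\Pi_0=e^{d-y}\,2^{m-j}\,\Pi_0.$$

This is summable in $j$ because $m=v+1$. There are $\binom n{(h-1)m}\le(en/d)^{(h-1)m}\le(2Q)^{(h-1)m}$ choices of $J\cup J'$. Summing over these and over $j$, and using $d\le v$, we get

$$\mathrm{err}_a(g)\le(2Q)^{(h-1)m}\,2^me^{3d}\,\Pi_0\,e^{-n_0x_a}\le(2Q)^{(h-1)(m+1)}\cdot6Q^2\cdot(4e^4Q^5)^v\,e^{-n_0x_a}.$$

Since $Q\ge5$, we have $6Q^2\le(2Q)^3$ and $4e^4Q^5\le(2Q)^6$. The total power of $2Q$ is therefore at most

$$(h-1)(h+5)d+2h+1\le(h^2+6h-4)d\le3h^2d.$$

The last inequality of (7) completes the proof. ∎

### A.3 Proof of Theorem 2

We use the theorem of Stromquist and Woodall [20]: *given $k$ non-atomic probability measures on a compact interval and $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under each of them.*

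Throughout, $c=2h+4$ and $\Lambda=4hn$.

**Lemma 3.** *Let $h\ge2$ and $n\ge1$. Let $t,p_1,\dots,p_h$ be distributions with $D_a=D(t\|p_a)<\infty$ for all $a$. Then*

$$\int\min_a\ e^{(n+c)D_a}\,p_a^n\ \ge\ h\Lambda^{-20h}.$$

*Proof.* Let $Y_a=\log(1+nt/p_a)$, which is positive and finite $t$-almost surely. Its mean under $t$ satisfies

$$\mu_a=\log n+D_a+\int t\log\Big(1+\frac{p_a}{nt}\Big)\le\log n+D_a+\frac1n.$$

Let $G$ be the set of $o^n$ with $\sum_{i\le n}Y_a(o_i)\le(n+c)\mu_a$ for all $a$. Put $n'=n+2h+2$ and $N=8h^2n'^3$. We claim that

$$t^n(G)\ge\tfrac14N^{-2h-2}. \tag{11}$$

Let $t'$ be $t$ conditioned on the event that $Y_a\le2hn'\mu_a$ for all $a$. By Markov's inequality, this event has probability at least $1-1/(2n')$. Hence $t^n\ge\frac12t'^n$. Under $t'$, the variable $Y_a$ has mean at most $(1+1/n')\mu_a$ and variance at most $4hn'\mu_a^2$.

Draw $O_1,\dots,O_N$ independently from $t'$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$,

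$$\frac1N\sum_{i\le N}Y_a(O_i)\le\Big(1+\frac2{n'}\Big)\mu_a\qquad\text{for all }a.$$

Fix such an outcome. On $[0,N]$, consider Lebesgue measure and, for each $a$, the measure with density $Y_a(O_i)$ on the cell $(i-1,i)$. By [20], some union of at most $h+1$ intervals carries a fraction $n'/N$ of each of these measures. It has length $n'$, so it contains at least $n'-2(h+1)=n$ whole cells. Let $J$ index the leftmost $n$ of them. Since the $Y_a$ are positive,

$$\sum_{i\in J}Y_a(O_i)\le(n'+2)\mu_a=(n+c)\mu_a\qquad\text{for all }a.$$

That is, $(O_i)_{i\in J}\in G$.

The set $J$ is a union of at most $h+1$ runs of consecutive integers, and there are at most $N^{2h+2}$ such sets. For each fixed one of size $n$, the event $(O_i)_{i\in J}\in G$ has probability $t'^n(G)$. So $N^{2h+2}\,t'^n(G)\ge\frac12$, which proves (11).

Since $p_a\ge nt\,e^{-Y_a}$, on $G$ we have

$$e^{(n+c)D_a}\,p_a^n\ge n^{-c}e^{-1-c/n}\,t^n\ge e^{-1}(en)^{-c}\,t^n.$$

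By (11), the integral is at least $(4e)^{-1}(en)^{-c}N^{-2h-2}$. Now $4eh\le\Lambda^2$, $en\le\Lambda$ and $N\le\Lambda^5$. So the integral is at least $h\Lambda^{-(12h+16)}\ge h\Lambda^{-20h}$. ∎

*Proof of (3).* Fix a guessing function $g$ and $L>0$. Define

$$x_a=\min\Big\{L,\ \frac1{n+c}\log^+\frac{\Lambda^{-20h}}{\mathrm{err}_a(g)}\Big\},$$

where $\log^+=\max\{\log,0\}$, and $x_a=L$ if $\mathrm{err}_a(g)=0$.

These radii are admissible. Otherwise, there would be a conflict $T$ with $|T|\le h$, and a distribution $t$ with $D_a=D(t\|p_a)<x_a$ for all $a\in T$. All these $x_a$ would be positive, so their definition would give

$$\sum_{a\in T}e^{(n+c)D_a}\,\mathrm{err}_a(g)<h\Lambda^{-20h}.$$

But every guess violates some demand of $T$, so the left side is at least $\int\min_{a\in T}e^{(n+c)D_a}p_a^n$. This contradicts Lemma 3, applied with repeated rows if $|T|<h$.

Since $e^{-(n+c)x_a}\le e^{-(n+c)L}+\Lambda^{20h}\,\mathrm{err}_a(g)$, we obtain

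$$U(n+c)\le e^{-(n+c)L}+\Lambda^{20h}\sum_ar_a\,\mathrm{err}_a(g).$$

Let $L\to\infty$ and take the infimum over $g$. ∎

*Proof of (4).* The weights sum to at most $1$. So Jensen's inequality gives, for $0<j\le j'$,

$$\sum_ar_ae^{-jx_a}\le\Big(\sum_ar_ae^{-j'x_a}\Big)^{j/j'}. \tag{12}$$

Hence $U(n+c)\ge U(n)^{(n+c)/n}$, and (3) yields the lower bound in (4).

For the upper bound, let $x$ be admissible and $X\ge0$. Apply Theorem 1 to the admissible radii $\min\{x_a,X\}$. With $n_0=n-hm$, this gives

$$R(n)\le\kappa(n,X)\Big(e^{-n_0X}+\sum_ar_ae^{-n_0x_a}\Big).$$

Using (12) and taking the infimum over $x$, we find

$$R(n)\le\kappa(n,X)\big(e^{-n_0X}+U(n)^{n_0/n}\big).$$

If $E(n)$ is finite, take $X=E(n)$. If $U(n)=0$, let $X\to\infty$; since $\kappa$ is polynomial in $X$, this gives $R(n)=0$. ∎
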